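\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\top}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\cs}{\mathcal S_{Y|X}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\var}{\operatorname{var}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\title{An elementary proof of unbiasedness for linear and nonlinear
principal support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Li, Artemiou and Li that the
principal support vector machine (PSVM) is unbiased for sufficient
dimension reduction. It covers their linear theorem, which assumes the
linearity condition, and their nonlinear theorem, which assumes a
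function class dense in $L_2$. The idea is to freeze the set of points
that violate the margin. The objective function is then bounded below by
a quadratic, and unbiasedness follows because one cross term is zero. The
bound involves no conditioning, so it also applies to the sample. Under
the linearity condition and finite fourth moments, it shows that an
estimated normal vector is within $O_P(n^{-1/2})$ of the central
subspace, with no density assumption and no Hessian calculation.
\end{abstract}

\section{Introduction}

A regression with many predictors is much easier to fit and to display
when the response depends on them only through a few features. Sufficient
dimension reduction looks for such features without modeling the
regression. The first thing one asks of a method in this area is that, at
the population level, it return nothing but functions of these features.

For a response $Y$ and a random vector $X$ in $\R^p$, the linear version
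of the problem [Li (1991), Cook (1998)] concerns matrices
$\eta\in\R^{p\times d}$ for which
\begin{equation}\label{linear}
Y\indep X\mid \eta\T X .
\end{equation}
The smallest column space of such a matrix, assumed as usual to exist, is
the central subspace $\cs$. The nonlinear version [Cook (2007)] allows a
measurable function $\phi$ in place of the linear map:
\begin{equation}\label{nonlinear}
Y\indep X\mid\phi(X).
\end{equation}

Li, Artemiou and Li (2011), referred to below as LAL, treated both
problems by the principal support vector machine (PSVM). This method
separates slices of the data by a support vector machine with a variance
penalty, and takes principal components of the normal vectors. Its
justification is the unbiasedness theorem. Under the linearity condition,
each population normal vector belongs to $\cs$ (their Theorem~1). Over a
dense function class, each optimal function depends on $X$ only through
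$\phi(X)$ (their Theorem~2). The method has since been carried over to
other losses [Artemiou and Dong (2016), Wang, Shin and Wu (2018), Soale
and Dong (2020)], to matrix predictors [Lee (2023)] and to neural
networks [Chen et al.\ (2025)].

The standard proof of such results descends from Li and Duan (1989). One
replaces the candidate predictor by its conditional expectation given the
sufficient predictor. The conditional Jensen inequality shows that the
loss does not increase, the variance decomposition shows that the penalty
does not increase, and the case of equality is then examined. LAL
describe their argument as being of this lineage and give it in a
supplement, which we have not consulted. Our comparison is with the
concise versions written out by Soale and Dong (2020, Appendix~A) and Lee
(2023, Theorem~1).

We keep Li and Duan's choice of competitor and simplify the comparison,
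with three consequences. First, the only inequality needed to compare the
two predictors is $a^+\ge\alpha a$ for $0\le\alpha\le1$, where
$a^+=\max(a,0)$. A single display handles the loss, the penalty and the
case of equality. Second, the model is used only afterward, to show that
one expectation vanishes, and this step is the same for (\ref{linear})
and (\ref{nonlinear}). Finally, the display is valid for the empirical
distribution, which need not satisfy either conditional independence or
linearity. For predictors with finite fourth moments, it therefore leads
to the $\sqrt n$ rate directly. LAL reach that rate through the gradient,
Hessian and influence function of the support vector machine.

The tools are classical. A supporting line is the textbook device for
proving Jensen's inequality itself. Subgradient bounds underlie the
stability theory of support vector machines [Steinwart and Christmann
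(2008), Chapter~5], and related convexity arguments for the hinge loss in
Gaussian single-index models appear in Genzel and Stollenwerk (2018). Our
sample argument borrows from the primal--dual witness method [Wainwright
(2009)] the idea of solving a restricted problem and reusing its
multipliers.

Section~\ref{idea} derives the basic inequality. Sections~\ref{seclin}
and~\ref{secnonlin} state the linear and nonlinear unbiasedness theorems
and discuss their conditions. Section~\ref{secrate} turns to the sample,
and Section~\ref{secdisc} delimits what has been gained. The Appendix
contains the proofs.

\section{Freezing the margin violators: The basic idea}\label{idea}

Fix a cost $\lambda>0$ and two disjoint measurable sets $A_1,A_2$ of
response values, and code the slices by
$\tilde Y=I(Y\in A_2)-I(Y\in A_1)$. The sets need not be exhaustive, so
$\tilde Y$ may be $0$. For a square-integrable random variable $V$ with
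mean zero and an intercept $t\in\R$, the PSVM criterion is
\[
J(V,t)=EV^2+\lambda E[1-\tilde Y(V-t)]^+ .
\]

Suppose a predictor $U$ is changed to $U+R$. Let
\[
\alpha=I\{\tilde Y(U-t)<1\}
\]
mark the points at which $U$ violates the margin. We continue to charge
exactly these points after the change. This can only understate the new
loss, because $a^+\ge\alpha a$ for every $a$, and it reproduces the old
loss, because $\alpha[1-\tilde Y(U-t)]=[1-\tilde Y(U-t)]^+$. Hence
\begin{equation}\label{basic}
\begin{split}
J(U+R,t)&\ge E(U+R)^2+\lambda E\{\alpha[1-\tilde Y(U+R-t)]\}\\
&=J(U,t)+ER^2+E(WR),\qquad\text{where } W=2U-\lambda\alpha\tilde Y .
\end{split}
\end{equation}
The point of freezing $\alpha$ is that $W$ is a square-integrable
function of $(Y,U)$ alone.

For example, let $Y=f(X_1)+\varepsilon$, where $X_1,X_2,\varepsilon$ are
independent with mean $0$ and variance $1$. Split a candidate predictor
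into $U=\psi_1X_1$ and $R=\psi_2X_2$. Then $R$ is independent of $W$, the
cross term in (\ref{basic}) is zero, and using the irrelevant variable
$X_2$ costs at least $\psi_2^2$. An optimal hyperplane must have
$\psi_2=0$. In the general case only the reason for $E(WR)=0$ changes.

\section{Unbiasedness for linear sufficient dimension reduction}
\label{seclin}

In this section and in Section~\ref{secrate}, $X$ has a finite,
nonsingular covariance matrix $\Sigma$. The linear PSVM evaluates $J$ at
$V=\psi\T(X-EX)$, which gives
\[
L(\psi,t)=\psi\T\Sigma\psi
+\lambda E\{1-\tilde Y[\psi\T(X-EX)-t]\}^+ .
\]
The following is Theorem~1 of LAL.

\begin{theorem}\label{thmlin}
Let $\eta$ satisfy (\ref{linear}), and let $E(X\mid\eta\T X)$ be an
affine function of $\eta\T X$. Then every minimizer $(\psi^*,t^*)$ of $L$
on $\R^p\times\R$ has $\psi^*\in\spn(\eta)$. In particular, when $\eta$
is a basis of the central subspace, $\psi^*\in\cs$.
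\end{theorem}

The hypothesis on $E(X\mid\eta\T X)$ is the linearity condition. There is
no restriction on the type of response, and $X$ need not have a density.
The margin may carry positive probability, since nothing is
differentiated.

Nonsingularity of $\Sigma$ is tacit in LAL, and the conclusion
$\psi^*\in\cs$ requires it. Indeed, suppose $\Sigma\delta=0$ with
$\delta\ne0$. Then $\delta\T X$ is constant, so $\delta\notin\cs$ by the
minimality of $\cs$. The vectors $\psi^*$ and $\psi^*+\delta$ give the
same value of $L$, and cannot both belong to $\cs$.

\section{Unbiasedness for nonlinear sufficient dimension reduction}
\label{secnonlin}

The kernel PSVM evaluates $J$ at $V=\psi(X)-E\psi(X)$, where $\psi$
ranges over a class $\Hc\subseteq L_2(P_X)$. Its objective function is
\[
\Lambda(\psi,t)=\var[\psi(X)]
+\lambda E\{1-\tilde Y[\psi(X)-E\psi(X)-t]\}^+ .
\]
Following LAL, we call $\psi$ unbiased if $\psi(X)$ is almost surely
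equal to a $\sigma\{\phi(X)\}$-measurable random variable. The last
assertion below is their Theorem~2.

\begin{theorem}\label{thmnonlin}
Let $\phi$ satisfy (\ref{nonlinear}), and let $\Hc$ be dense in
$L_2(P_X)$. Then, for all $(\psi,t)\in\Hc\times\R$,
\begin{equation}\label{excess}
E\{\psi(X)-E[\psi(X)\mid\phi(X)]\}^2
\le\Lambda(\psi,t)-\inf_{\Hc\times\R}\Lambda .
\end{equation}
In particular, if $(\psi^*,t^*)$ attains the infimum, then $\psi^*$ is
unbiased.
\end{theorem}

LAL take $\Hc$ to be a Hilbert space continuously embedded in $L_2(P_X)$,
so that the variance can be written through a covariance operator. That
is a special case of the setting here. Inequality (\ref{excess}) also
covers the situation in which the infimum is not attained: along any
minimizing sequence, the part of $\psi(X)$ not explained by $\phi(X)$
tends to zero in mean square.

\section{Convergence rate of linear PSVM}\label{secrate}

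Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Write
$E_n$ for the sample average, $\bar X=E_nX$ and
$\hat\Sigma=E_n[(X-\bar X)(X-\bar X)\T]$. Let $(\hat\psi,\hat t)$ be a
measurable minimizer of
\[
L_n(\psi,t)=\psi\T\hat\Sigma\psi
+\lambda E_n\{1-\tilde Y[\psi\T(X-\bar X)-t]\}^+ .
\]
Both $p$ and $\lambda$ are fixed. We assume $d=\dim\cs\ge1$, denote by
$\Pi$ the orthogonal projection onto $\cs$, and use the Euclidean norm
for vectors and the Frobenius norm for matrices.

\subsection{A single normal vector}

In the sample, the cross term of (\ref{basic}) is no longer zero. With a
suitable competitor, however, it is governed by averages of uncorrelated
variables with mean zero. This gives the next result.

\begin{theorem}\label{thmrate}
Suppose the linearity condition holds for a basis of $\cs$, and
$E\|X\|^4<\infty$. Let the labels $\tilde Y_1,\ldots,\tilde Y_n\in
\{-1,0,1\}$ be any measurable functions of $(Y_1,\ldots,Y_n)$. Then
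$\|\hat\psi-\Pi\hat\psi\|=O_P(n^{-1/2})$.
\end{theorem}

The labels may come from either of the slicing schemes of LAL, ``left
versus right'' and ``one versus another,'' with sample quantiles as
dividing points. The conditions are not nested with those in Section~7 of
LAL. We drop their density and smoothness assumptions. We add a fourth
moment to control $\hat\Sigma$, which their expansion replaces by
$\Sigma$.

\subsection{The aligned normal vectors}

Now take a fixed number $h$ of nonrandom pairs of slices, with sample
normal vectors $\hat\psi_r$ and population normal vectors $\psi_r^*$. Put
\[
\hat M=\sum_{r=1}^h\hat\psi_r\hat\psi_r\T,\qquad
M_0=\sum_{r=1}^h\psi_r^*\psi_r^{*\top}.
\]
PSVM estimates $\Pi$ by the projection $\hat\Pi$ onto the span of $d$
leading eigenvectors of $\hat M$.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{thmrate}, suppose each slice has
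positive probability. Then each $\psi_r^*$ exists and is unique. If
$M_0$ has rank $d$, then $\|\hat\Pi-\Pi\|=O_P(n^{-1/2})$.
\end{corollary}

The rank condition, which LAL also impose, says that the population
normal vectors span all of $\cs$.

\section{Further discussions}\label{secdisc}

The usual proof of unbiasedness is already short, and at the population
level the saving is correspondingly modest: two applications of
conditioning and a discussion of equality become one expansion of a
square. The saving is larger when unbiasedness and the $\sqrt n$ rate are
taken together, because two separate arguments become two uses of
(\ref{basic}). The inequality is one-sided and does not identify a
limiting distribution. We have not reproved the results of LAL on
asymptotic normality or on order determination.

\appendix
\section*{Appendix: Proofs}

We use conditional independence in its standard form: if
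$Y\indep X\mid T$, then $E[g(X)\mid Y,T]=E[g(X)\mid T]$ for every
integrable $g(X)$.

\begin{proof}[Proof of Theorem~\ref{thmlin}]
We may assume $EX=0$. By the linearity condition,
$U=E(\psi^{*\top}X\mid\eta\T X)$ equals $\beta\T X$ for some
$\beta\in\spn(\eta)$. Let $R=(\psi^*-\beta)\T X$. By (\ref{linear}),
$E(R\mid Y,\eta\T X)=0$. Since $W$ is a function of $(Y,\eta\T X)$, we
have $E(WR)=0$, and (\ref{basic}) with $t=t^*$ reads
\[
L(\psi^*,t^*)\ge L(\beta,t^*)+(\psi^*-\beta)\T\Sigma(\psi^*-\beta).
\]
As $(\psi^*,t^*)$ is a minimizer and $\Sigma$ is positive definite,
$\psi^*=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmnonlin}]
Let $u(X)=E[\psi(X)\mid\phi(X)]$, $U=u(X)-Eu(X)$ and $R=\psi(X)-u(X)$. By
(\ref{nonlinear}), $E[R\mid Y,\phi(X)]=0$. So again $E(WR)=0$, and
(\ref{basic}) reads
\[
\Lambda(\psi,t)\ge\Lambda(u,t)+ER^2 .
\]
The function $\Lambda(\cdot,t)$ is continuous on $L_2(P_X)$, because the
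mean and variance are continuous and $a\mapsto a^+$ is Lipschitz. Since
$\Hc$ is dense, $\Lambda(u,t)\ge\inf_{\Hc\times\R}\Lambda$. This proves
(\ref{excess}). At a minimizer it gives $\psi^*(X)=E[\psi^*(X)\mid\phi(X)]$
almost surely.
\end{proof}

This completes the proof of unbiasedness. What follows concerns only
Section~\ref{secrate}, and uses three textbook facts.
\begin{itemize}
\item[(a)] A quadratic function that is bounded below on a nonempty
polyhedron attains its minimum there [Frank and Wolfe (1956)].
\item[(b)] For finite convex functions on Euclidean spaces,
subdifferentials obey the sum rule and the chain rule for affine maps
[Rockafellar (1970), Theorems 23.8 and 23.9].
\item[(c)] Finite convex functions that converge to a finite convex
function on a dense subset of a Euclidean space converge to it uniformly
on bounded sets [Rockafellar (1970), Theorem 10.8].
\end{itemize}

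\begin{proof}[Proof of Theorem~\ref{thmrate}]
Assume $EX=0$, let $\eta$ be an orthonormal basis of $\cs$, and put
$Z=\eta\T X$. By linearity and (\ref{linear}), $X=BZ+e$ for a constant
matrix $B$, where $E(e\mid Y,Z)=0$.

Consider minimizing $L_n(\eta b,s)$ over $(b,s)\in\R^d\times\R$. This
problem involves only the data $\mathcal D=\{(Y_i,Z_i):i\le n\}$. Written
with slack variables it is a quadratic program, so it has a solution by
(a). Set $U_i=b\T(Z_i-\bar Z)$ and $m_i=1-\tilde Y_i(U_i-s)$. By (b), the
pair $(b,s)$ is a solution if and only if there are $\alpha_i\in[0,1]$
such that, with $W_i=2U_i-\lambda\alpha_i\tilde Y_i$,
\begin{equation}\label{kkt}
\alpha_im_i=m_i^+\quad(i\le n),\qquad E_n(\alpha\tilde Y)=0,\qquad
E_n[W(Z-\bar Z)]=0 .
\end{equation}
Choose $(b,s,\alpha)$ as a measurable function of $\mathcal D$. Since the
conditions are closed, the lexicographically first solution of smallest
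norm will do. By (\ref{kkt}), $E_nW=0$ and
$E_n[W(X-\bar X)]=E_n(We)$.

Let $\delta=\hat\psi-\eta b$ and $R_i=\delta\T(X_i-\bar X)$. Exactly as in
(\ref{basic}),
\begin{align*}
L_n(\hat\psi,\hat t)
&\ge E_n(U+R)^2+\lambda E_n\{\alpha[1-\tilde Y(U+R-\hat t)]\}\\
&=L_n(\eta b,s)+\delta\T\hat\Sigma\delta+\delta\T E_n(We);
\end{align*}
the change of intercept contributes
$\lambda(\hat t-s)E_n(\alpha\tilde Y)=0$. Let $\kappa_n$ be the smallest
eigenvalue of $\hat\Sigma$, which converges almost surely to a positive
constant. Since $(\hat\psi,\hat t)$ minimizes $L_n$,
\[
\kappa_n\|\delta\|\le\|E_n(We)\|
\le2\|b\|\,\|E_n[e(Z-\bar Z)\T]\|+\lambda\|E_n(\alpha\tilde Ye)\| .
\]

Here $\kappa_n\|b\|^2\le L_n(\eta b,s)\le L_n(0,0)=\lambda$, so
$b=O_P(1)$. The variables $e$, $Z$ and $eZ\T$ have mean zero and finite
variance, so $E_n[e(Z-\bar Z)\T]=O_P(n^{-1/2})$. Given $\mathcal D$, the
$e_i$ are independent with mean zero, and the $\alpha_i\tilde Y_i$ are
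constants in $[-1,1]$. Therefore
$E\|E_n(\alpha\tilde Ye)\|^2\le E\|e\|^2/n$. It follows that
$\|\hat\psi-\Pi\hat\psi\|\le\|\delta\|=O_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix a pair of slices and omit the index $r$. From
$L_n(\hat\psi,\hat t)\le L_n(0,0)=\lambda$ we obtain
\[
\hat\psi\T\hat\Sigma\hat\psi\le\lambda,\qquad
E_n(\tilde Y\hat t)^+\le1+E_n|\hat\psi\T(X-\bar X)|\le1+\sqrt\lambda .
\]
Both signs of $\tilde Y$ have positive probability, so the sequence
$(\hat\psi,\hat t)$ is almost surely bounded. By the strong law and (c),
almost surely $L_n\to L$ uniformly on bounded sets. Every limit point of
$(\hat\psi,\hat t)$ therefore minimizes $L$. All minimizers of $L$ share
the same $\psi^*$, because the loss is convex and $\psi\T\Sigma\psi$ is
strictly convex. Thus $\hat\psi\to\psi^*$ almost surely.

Consequently $\hat M\to M_0$, and the $d$th largest eigenvalue $\rho_n$
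of $\hat M$ has a positive limit. The matrix $\hat M-\rho_n\hat\Pi$ is
positive semidefinite, and $\Pi$ and $\hat\Pi$ both have rank $d$. Hence
\[
\tfrac12\rho_n\|\hat\Pi-\Pi\|^2=\rho_n\tr[(I_p-\Pi)\hat\Pi]
\le\tr[(I_p-\Pi)\hat M]=\sum_{r=1}^h\|\hat\psi_r-\Pi\hat\psi_r\|^2,
\]
and the right-hand side is $O_P(n^{-1})$ by Theorem~\ref{thmrate}.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Artemiou, A. and Dong, Y. (2016). Sufficient dimension reduction via
principal L$q$ support vector machine. \emph{Electron. J. Stat.}
\textbf{10} 783--805.

Chen et al. (2025). Deep principal support vector machines for nonlinear
sufficient dimension reduction. In \emph{Proceedings of the 42nd
International Conference on Machine Learning}.

Cook, R. D. (1998). \emph{Regression Graphics}. Wiley, New York.

Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression.
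\emph{Statist. Sci.} \textbf{22} 1--26.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming.
\emph{Naval Res. Logist. Quart.} \textbf{3} 95--110.

Genzel, M. and Stollenwerk, A. (2018). Robust 1-bit compressed sensing
via hinge loss minimization. arXiv:1804.04846.

Lee, C. (2023). Sufficient dimension reduction for feature matrices.
arXiv:2303.04286.

Li, B., Artemiou, A. and Li, L. (2011). Principal support vector machines
for linear and nonlinear sufficient dimension reduction. \emph{Ann.
Statist.} \textbf{39} 3182--3210.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction.
\emph{J. Amer. Statist. Assoc.} \textbf{86} 316--327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation.
\emph{Ann. Statist.} \textbf{17} 1009--1052.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton Univ. Press,
Princeton, NJ.

Soale, A.-N. and Dong, Y. (2020). On sufficient dimension reduction via
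principal asymmetric least squares. arXiv:2002.05264.

Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}.
Springer, New York.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming
(Lasso). \emph{IEEE Trans. Inform. Theory} \textbf{55} 2183--2202.

Wang, C., Shin, S. J. and Wu, Y. (2018). Principal quantile regression
for sufficient dimension reduction with heteroscedasticity.
\emph{Electron. J. Stat.} \textbf{12} 2114--2140.

\endgroup
\end{document}
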